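# The Memory a Cash Conserving, Non-Diverging Bucket Brigade Needs to Learn from Raw Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Westerdale showed that the bucket brigade on a Markov chain generally finds the wrong state values if it is fed raw payoffs in place of excess payoffs. He left open whether the error can be removed entirely. We answer this for rules that see only the cash, the payoffs and the last $k$ transitions, and that keep two properties on which his convergence proof rests: cash is conserved, and the averaged step never increases distances in the infinity norm. For such a rule to be exact on all strongly connected chains with $N$ states, the least $k$ is $N^2/4+O(N)$. If $N\ge4$ and $k\le (N-1)^2/4$, then in the worst case the averaged version of every such rule, linear or not, does no better than ignoring the payoffs.

## More Detailed Abstract

Take a strongly connected state diagram with a self-transition at every state. Let $\ell$ be the length of its shortest closed walk through all the states. For rules with the two properties we prove the following.

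**(1)** A window of $\ell+N$ transitions is enough. There is an explicit linear rule whose averaged version converges to the true values, up to an additive constant. When it is run on the chain itself with a small step size $\varepsilon$, its limiting mean square error is $O(\varepsilon)$.

**(2)** A window of $\ell-2N+3$ transitions or fewer is not enough. For every such rule and every $\rho<1$, there is a chain with this diagram on which the averaged rule has no equilibrium, or has an equilibrium with relative error greater than $\rho$. Relative error 1 is achieved by sharing the cash equally.

**(3)** No finite window makes an exact rule fast. For $N\ge 4$ there is a family of chains, with probability $t$ of changing state, on which the averaged version of every exact rule needs time of order at least $t^{-(N-1)^2/4}$ as $t\to0$. Our rule needs at most order $t^{-(N+1)^2/4-N}$. The bucket brigade with excess payoffs needs only order $t^{-1}$.

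## 1 Basic Definitions

### 1.1 Introduction

Westerdale [11] proves that the bucket brigade estimates the state values of a finite Markov chain, provided the average payoff $\bar m$ is first subtracted from each payoff. He then tries raw payoffs. To hold the total cash constant, each payoff is taken back from the states in fixed proportions $\mathbf w$. The cash still converges, but the limit is wrong unless $\bar m=0$ or $\mathbf w$ is the vector of state probabilities [11, (89)]. A smaller step size does not help. His last section raises the possibility that some other arrangement avoids the error altogether.

There are many arrangements to try. We could pass cash back several steps, or take each payoff back from a state visited earlier. We could estimate $\bar m$ or the state probabilities from recent history, or make the transfers nonlinear. This paper determines, to within $O(N)$, how much history such a rule needs if it is to keep cash conservation and the non-divergence inequality [11, (29)].

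Besides [11], the closest negative result I know is due to Chen and Nanda [3]. They show that one natural average reward Q-learning algorithm misses its target unless its step sizes depend on visit counts. Our lower bounds cover a whole class of rules, with no assumption of linearity or symmetry.

The known remedies lie outside that class. Tsitsiklis and Van Roy [9] store a separate estimate of $\bar m$. Relative value iteration [1] and differential learning [10] in effect store it in the overall level of the balances, as does the proposal in [11, subsection 4.4]. Chen and Nanda store visit counts. The double-chain algorithm of Tian, Chen, Paschalidis and Olshevsky [8] uses two independent runs of the chain.

Two ideas here come from the exact sampling of an unknown chain [5, 7]. One is to use polynomial formulae for the state probabilities. The other is that an exact method must look at every state, since an unseen state might be a trap. We also show that a polynomial with prescribed signs must have a term involving many variables, a style of argument that goes back to Minsky and Papert [6].

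### 1.2 Chains, Payoffs and Values

We keep the notation of [11]. There are $N\ge2$ states. Vectors are real row vectors, $\mathbf e$ is the vector of ones, and $\mathbf e_i$ is the $i$'th unit vector. For a set $U$ of states, $\mathbf e_U=\sum_{i\in U}\mathbf e_i$. We write $\|\mathbf x\|$ for the infinity norm and $|\mathbf x|$ for the Euclidean norm. The *span* of $\mathbf x$ is $\operatorname{sp}(\mathbf x)=\max_i x_i-\min_i x_i$.

All chains are strongly connected. The transition matrix is $P$ and its stationary vector is $\tilde{\mathbf p}$. A transition $i\to j$ is *legal* if $P_{ij}>0$, and the legal transitions form the *diagram* of the chain. We define

$$D=\operatorname{diag}(\tilde{\mathbf p}),\qquad F=DP,\qquad A=D(I-P).$$

The row sums and column sums of $F$ both equal $\tilde{\mathbf p}$, so

$$\mathbf yA\mathbf y^\top=\tfrac12\sum_{ij}F_{ij}(y_i-y_j)^2. \tag{1}$$

This form is positive definite on the vectors whose entries sum to zero.

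The payoff vector is $\mathbf m$, the average payoff is $\bar m=\tilde{\mathbf p}\mathbf m^\top$, and the excess payoff vector is $\mathbf a=\mathbf m-\bar m\mathbf e$. The value vector $\mathbf c$ is the unique solution of

$$(I-P)\mathbf c^\top=\mathbf a^\top,\qquad \tilde{\mathbf p}\mathbf c^\top=0. \tag{2}$$

### 1.3 Window Rules

Let $\sigma=(i_0,\dots,i_k)$ be a string of $k$ transitions. We write $P(\sigma)$ for the product of its transition probabilities. Its long run frequency is $F_\sigma=\tilde p_{i_0}P(\sigma)$.

A *rule with window $k$* consists of a step size $\varepsilon>0$ and an arbitrary vector valued function $H(\mathbf x,\mathbf m,\sigma)$. Neither depends on $P$. The *probabilistic version* of the rule adds $\varepsilon H(\mathbf x,\mathbf m,\sigma)$ to the cash vector $\mathbf x$ in each time unit, where $\sigma$ is the last $k$ transitions. The *deterministic version* makes the averaged step

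$$T(\mathbf x)=\mathbf x+\mathbf h(\mathbf x),\qquad \mathbf h(\mathbf x)=\varepsilon\sum_\sigma F_\sigma H(\mathbf x,\mathbf m,\sigma). \tag{3}$$

An *equilibrium* is a vector $\mathbf u$ with $\mathbf h(\mathbf u)=0$.

**Definitions:** A rule is *admissible* on a class of chains if the following hold for every chain in the class and all $\mathbf m,\mathbf x,\mathbf y$.

- *Cash conservation:* $T(\mathbf x)$ and $\mathbf x$ have the same sum of entries.
- *Non-divergence:* $\|T(\mathbf x)-T(\mathbf y)\|\le\|\mathbf x-\mathbf y\|$.

The rule is *$\rho$-accurate* on the class if, for every chain in the class and every $\mathbf m$, an equilibrium exists and every equilibrium $\mathbf u$ satisfies

$$\operatorname{sp}(\mathbf u-\mathbf c)\le\rho\,\operatorname{sp}(\mathbf c).$$

It is *exact* if it is $0$-accurate.

The raw payoff bucket brigade of [11] has window 1. On transition $i\to j$ it uses

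$$H=x_j(\mathbf e_i-\mathbf e_j)+m_j(\mathbf e_j-\mathbf w). \tag{4}$$

It is admissible for $\varepsilon<1$, because the linear part of $T$ is the bistochastic matrix $I-\varepsilon A$. It stays admissible if the stochastic vector $\mathbf w$ is computed from the window, or if an estimate of $\bar m$ computed from the window is subtracted from $m_j$.

The rule $H=\frac1N(\mathbf x\mathbf e^\top)\mathbf e-\mathbf x$, with $\varepsilon\le1$, simply levels the cash. It is admissible and 1-accurate. So $\rho=1$ can be had without looking at the chain at all.

Our lower bounds are statements about the deterministic version. For the rule we construct, we prove convergence of both versions.

### 1.4 Tours and Cores

A *tour* is a closed string of transitions that visits every state. The *tour length* $\ell(\mathcal G)$ of a diagram $\mathcal G$ is the least number of transitions in a legal tour. The following bound is known, but its proof is short.

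**Lemma 1** *Every strongly connected diagram has $\ell(\mathcal G)\le (N+1)^2/4$.*

**Proof:** Take a longest legal string with no repeated state, and say it has $p$ transitions. Then any state can be reached from any other in at most $p$ transitions. Follow the string, visit the other $N-p-1$ states in turn, and return to the start. This takes at most $p(N-p+1)\le(N+1)^2/4$ transitions. ■

A *core* is a nonempty proper subset $C$ of the states with two properties.

- The diagram restricted to $C$ is strongly connected. (A single state counts as strongly connected.)
- Exactly one state outside $C$ has a legal transition into $C$. We call that state the *gate*.

We write $\lambda(C)$ for the least number of transitions in a legal string that visits every state of $C$. The string need not be closed and may leave $C$.

**Lemma 2** *Every strongly connected diagram has a core with $\lambda(C)\ge\ell(\mathcal G)-2N+2$.*

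**Proof:** Let $C$ be maximal among the nonempty proper subsets on which the diagram is strongly connected. Some legal string leaves $C$, passes through distinct outside states $u_1,\dots,u_s$, and returns to $C$. By maximality these are all the outside states. If some $u_i$ with $i<s$ had a transition into $C$, then $C\cup\{u_1,\dots,u_i\}$ would contradict maximality. So $C$ is a core with gate $u_s$.

A shortest string visiting all of $C$ begins and ends in $C$. From its end, move within $C$ to the start of the outside string, follow that string, and move within $C$ back to the beginning. The result is a tour. Its length is at most $\lambda(C)+2(N-s-1)+(s+1)$, which is at most $\lambda(C)+2N-2$. ■

**The Fan Diagram:** Let $N\ge4$ and $L=\lceil (N-1)/2\rceil-1$. Make $1\to2\to\dots\to L$ legal. For each $v>L$, make $L\to v$ and $v\to1$ legal. Make every self-transition legal.

In the fan diagram, $C=\{1,\dots,N-1\}$ is a core. It contains $N-L-1$ states greater than $L$, and it takes $L+1$ transitions to get from one of them to another. So

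$$\lambda(C)\ge (N-L-2)(L+1)=\lfloor (N-1)^2/4\rfloor. \tag{5}$$

## 2 A Rule That Gets the Values Exactly

### 2.1 The Rule

Rule (4) would be exact if $\mathbf w$ were $\tilde{\mathbf p}$. We shall arrange that it is so on average.

Let $\tau_q$ be the determinant of $I-P$ with row $q$ and column $q$ deleted, and let $\tau=\sum_q\tau_q$. We need two standard facts. The first is

$$\tau_q=\tau\tilde p_q>0. \tag{6}$$

The equality holds because the adjugate of $I-P$ is annihilated by $I-P$ on both sides, and so is a multiple of $\mathbf e^\top\tilde{\mathbf p}$. Positivity holds because deleting a state from $P$ leaves a matrix of spectral radius less than 1.

The second fact is the expansion of the determinant by cycles,

$$\tau_q=\sum_{\chi}(-1)^{\#\chi}P(\chi). \tag{7}$$

Here $\chi$ ranges over all sets of simple cycles that avoid $q$ and have no states in common. Self-transitions count as cycles, and the empty set is included. We write $\#\chi$ for the number of cycles and $P(\chi)$ for the product of all their transition probabilities.

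A single run of the chain cannot jump between disjoint cycles, so we join them with a tour. Fix an integer $\ell$. Let $\Omega$ be the set of all tours, legal or not, that start at state 1 and have at most $\ell$ transitions. Define

$$W=\sum_{\omega\in\Omega}P(\omega).$$

Then $W>0$ whenever the chain has tour length at most $\ell$.

A *ticket* is a list $(\omega,q,\chi,i,j)$, where $\omega\in\Omega$, the entries $q,i,j$ are states, and $\chi$ is one of the sets in (7). Take the transitions of $\omega$ and $\chi$ together, with multiplicity. They connect all the states, and they enter each state as often as they leave it. By Euler's theorem they can be arranged into one closed string from $i$ to $i$. Fix such an arrangement and append $i\to j$. The result is the *string of the ticket*. It has at most $\ell+(N-1)+1=\ell+N$ transitions.

> **Cash Change Description:** The window is $k=\ell+N$. For each ticket whose string is a final segment of the window, add to the cash vector
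> $$\varepsilon\,(-1)^{\#\chi}\,\big[\,x_j(\mathbf e_i-\mathbf e_j)+m_j(\mathbf e_j-\mathbf e_q)\,\big].$$
> All the terms are computed from the current $\mathbf x$.

We call this the *ticket rule*. It uses only the payoff just received, and it conserves cash at every step.

### 2.2 Deterministic Convergence

The frequency with which the window ends in the string of a given ticket is $\tilde p_iP(\omega)P(\chi)P_{ij}$. We sum over the tickets, using (7) and then (6).

$$\begin{aligned}\mathbf h(\mathbf x)&=\varepsilon W\sum_q\tau_q\sum_{ij}F_{ij}\big[x_j(\mathbf e_i-\mathbf e_j)+m_j(\mathbf e_j-\mathbf e_q)\big]\\ &=\varepsilon W\tau\sum_{ij}F_{ij}\big[x_j(\mathbf e_i-\mathbf e_j)+m_j(\mathbf e_j-\tilde{\mathbf p})\big].\end{aligned}$$

As a column vector, the last sum is $-A\mathbf x^\top+D\mathbf a^\top$. By (2) we have $D\mathbf a^\top=A\mathbf c^\top$. Therefore

$$\mathbf h(\mathbf x)^\top=-\varepsilon W\tau\,A(\mathbf x-\mathbf c)^\top. \tag{8}$$

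This is the deterministic bucket brigade with *excess* payoffs, run with step size $\varepsilon W\tau$.

Now $W\tau$ is a polynomial in the entries of $P$, so it is bounded over all chains. Hence for small $\varepsilon$ we have $0<\varepsilon W\tau<1$ on every chain of tour length at most $\ell$. By [11, section 2], the matrix $I-\varepsilon W\tau A$ is then bistochastic, and the iterates converge to the vector $\mathbf u\in\mathbf c+\mathbb R\mathbf e$ that has the initial total cash.

### 2.3 Probabilistic Convergence

We use the standard Poisson equation method [2]. Fix the chain and the payoffs. Constants in this subsection may depend on them and on the total cash, but not on $\varepsilon$ or the time.

Let $\sigma_n$ be the window at step $n$. These windows form a strongly connected finite Markov chain with stationary probabilities $F_\sigma$. Put $\mathbf y_n=\mathbf x^{(n)}-\mathbf u$, where $\mathbf x^{(n)}$ is the cash vector. The entries of $\mathbf y_n$ sum to zero, and

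$$\mathbf y_{n+1}=\mathbf y_n+\varepsilon\,\eta(\mathbf y_n,\sigma_n),$$

where $\eta$ is affine in its first argument.

Define $\xi(\mathbf y,\sigma)=2\,\eta(\mathbf y,\sigma)\mathbf y^\top$, and let $\bar\xi(\mathbf y)$ be its stationary average. By (8) and (1), there is an $\alpha>0$ such that $\bar\xi(\mathbf y)\le-\alpha|\mathbf y|^2$ whenever the entries of $\mathbf y$ sum to zero.

Let $\psi(\mathbf y,\cdot)$ be the value vector of the window chain for the payoffs $\xi(\mathbf y,\cdot)$. Values are linear in payoffs, so $\psi$ is a polynomial of degree at most 2 in $\mathbf y$. Equation (2) for the window chain says

$$E[\psi(\mathbf y,\sigma_{n+1})\mid\sigma_n]=\psi(\mathbf y,\sigma_n)-\xi(\mathbf y,\sigma_n)+\bar\xi(\mathbf y).$$

We also have

$$|\mathbf y_{n+1}|^2=|\mathbf y_n|^2+\varepsilon\xi(\mathbf y_n,\sigma_n)+O(\varepsilon^2)(1+|\mathbf y_n|^2),$$

$$\psi(\mathbf y_{n+1},\sigma_{n+1})=\psi(\mathbf y_n,\sigma_{n+1})+O(\varepsilon)(1+|\mathbf y_n|^2).$$

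Define $V_n=|\mathbf y_n|^2+\varepsilon\psi(\mathbf y_n,\sigma_n)$. The last three equations give

$$EV_{n+1}\le EV_n-\alpha\varepsilon E|\mathbf y_n|^2+O(\varepsilon^2)(1+E|\mathbf y_n|^2).$$

Since $V_n=|\mathbf y_n|^2+O(\varepsilon)(1+|\mathbf y_n|^2)$, for small $\varepsilon$ this implies

$$EV_{n+1}\le(1-\tfrac12\alpha\varepsilon)EV_n+O(\varepsilon^2).$$

Hence $\limsup_n E|\mathbf y_n|^2=O(\varepsilon)$. We have proved the following.

**Theorem 1** *For all small enough $\varepsilon$, the ticket rule with window $\ell+N$ is admissible and exact on the class of all chains of tour length at most $\ell$. On each such chain, and from each initial vector, its deterministic version converges to a vector $\mathbf u\in\mathbf c+\mathbb R\mathbf e$. Its probabilistic version satisfies*

$$\limsup_{n\to\infty}E\|\mathbf x^{(n)}-\mathbf u\|^2=O(\varepsilon)\qquad\text{as }\varepsilon\to0.$$

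## 3 Shorter Windows Fail

Throughout this section, $\mathcal G$ is a strongly connected diagram with a self-transition at every state. The set $C$ is a core, $z$ is its gate, $U$ is the complement of $C$, and $\lambda=\lambda(C)$.

We suppose that some rule with window $k$ is admissible and $\rho$-accurate on the chains with diagram $\mathcal G$, where $0\le\rho<1$. Our goal is to show $k\ge\lambda+2$. We shall use just one payoff vector, $\mathbf m=\mathbf e_z$.

### 3.1 Comparing Two Cash Vectors

We write $h_U=\sum_{i\in U}h_i$ for the net flow of cash into $U$. Part (a) of the next lemma is an argument of Crandall and Tartar [4].

**Lemma 3** *On each chain we have the following.*

*(a) $T(\mathbf x+s\mathbf e)=T(\mathbf x)+s\mathbf e$ for all real $s$. If $\mathbf x\le\mathbf y$ entrywise, then $T(\mathbf x)\le T(\mathbf y)$.*

*(b) If the $i$'th entry of $\mathbf x-\mathbf y$ is a largest entry, then $h_i(\mathbf x)\le h_i(\mathbf y)$.*

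*(c) If $x_i-x_j\ge y_i-y_j$ for all $i\in U$ and $j\in C$, then $h_U(\mathbf x)\le h_U(\mathbf y)$.*

**Proof:** (a) The entries of $T(\mathbf x+s\mathbf e)-T(\mathbf x)$ have modulus at most $|s|$ and sum to $Ns$. So they all equal $s$. Now let $\mathbf x\le\mathbf y$ and $s=\|\mathbf x-\mathbf y\|$. Then $\|\mathbf x+s\mathbf e-\mathbf y\|\le s$, so $T(\mathbf x)+s\mathbf e-T(\mathbf y)\le s\mathbf e$.

(b) Put $s=x_i-y_i$. Then $\mathbf x\le\mathbf y+s\mathbf e$, so $T(\mathbf x)\le T(\mathbf y)+s\mathbf e$. The $i$'th entry of this inequality is the claim.

(c) By (a), adding a multiple of $\mathbf e$ to $\mathbf y$ leaves $\mathbf h(\mathbf y)$ unchanged. So we may assume $\mathbf x\ge\mathbf y$ on $U$ and $\mathbf x\le\mathbf y$ on $C$. Let $\mathbf v$ be the entrywise maximum of $\mathbf x$ and $\mathbf y$. By (b), we have $h_i(\mathbf x)\le h_i(\mathbf v)$ for $i\in U$, and $h_j(\mathbf y)\le h_j(\mathbf v)$ for $j\in C$. Cash conservation now gives

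$$h_U(\mathbf x)\le h_U(\mathbf v)=-\sum_{j\in C}h_j(\mathbf v)\le-\sum_{j\in C}h_j(\mathbf y)=h_U(\mathbf y).\qquad ■$$

We shall test the rule on the cash vectors $K\mathbf e_U$, where $K$ is a large real number.

**Lemma 4** *On each fixed chain, $h_U(K\mathbf e_U)<0$ for all large enough $K$.*

**Proof:** Suppose $h_U(K\mathbf e_U)\ge0$ for arbitrarily large $K$. Then Lemma 3(c) gives $h_U(\mathbf x)\ge0$ for every $\mathbf x$.

Take an equilibrium $\mathbf u$, and put $\mathbf x=\mathbf u+s\mathbf e_U$ with $s>0$. By Lemma 3(b), we have $h_i(\mathbf x)\le0$ for $i\in U$, and $h_j(\mathbf x)\ge0$ for $j\in C$. Since $h_U(\mathbf x)\ge0$, the entries in $U$ are all zero. By cash conservation, so are the entries in $C$. Thus $\mathbf u+s\mathbf e_U$ is an equilibrium for every $s>0$. For large $s$ this contradicts $\rho$-accuracy. ■

### 3.2 Sticky Chains

Select $\theta$ with $\rho<\theta<1$. Select a row stochastic matrix $R$ that is positive on exactly those transitions of $\mathcal G$ that change the state, and that meets this condition.

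> **The $\theta$ Condition:** For all $j,v\in C$, the chain $R$ started at $j$ visits $v$ before $z$ with probability at least $\theta$.

If $C$ is a single state, the condition holds automatically. Otherwise we meet it by making the transitions out of $C$ rare enough, since the diagram is strongly connected on $C$. Let $\mathbf r$ be the stationary vector of $R$.

For numbers $t_i\in(0,1)$, define

$$P_{ii}=1-t_i,\qquad P_{ij}=t_iR_{ij}\quad(j\ne i).$$

This chain has diagram $\mathcal G$. Its state probabilities are

$$\tilde p_i=\frac{r_i}{t_iZ},\qquad\text{where}\quad Z=\sum_i\frac{r_i}{t_i}.$$

We fix $t_i=\frac12$ for each $i\in U$ other than $z$. Our variables are $t_z$ and the $t_v$ with $v\in C$.

For $v\neq z$, let $\gamma_v\ge1$ be the expected number of visits to $v$ that the chain $R$, started at $v$, makes before reaching $z$. Since $\bar m=\tilde p_z$, we can define

$$S=\sum_{v\in C}\frac{\gamma_v}{t_v},\qquad \Gamma=\bar mS=\frac{r_zS}{t_zZ},\qquad \beta=2\sum_{v\in U,\,v\ne z}\gamma_v.$$

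Note that $\beta$ is a constant. If one variable goes to zero with the others fixed, then

$$\lim_{t_z\to0}\Gamma=S,\qquad\qquad \lim_{t_v\to0}\Gamma=\frac{r_z\gamma_v}{r_vt_z}\quad(v\in C). \tag{9}$$

**Lemma 5** *For $i\in U$ and $j\in C$ we have*

$$0\le c_z-c_i\le\beta,\qquad \theta\Gamma\le c_z-c_j\le\Gamma+\beta.$$

**Proof:** For any state $j\ne z$, equation (2) reads $c_j=-\bar m+\sum_vP_{jv}c_v$. So $c_z-c_j$ is $\bar m$ times the expected time to reach $z$ from $j$.

Each stay at $v$ has mean length $1/t_v$. So that expected time is $\sum_{v\ne z}\pi_{jv}\gamma_v/t_v$, where $\pi_{jv}$ is the probability that the chain $R$ started at $j$ visits $v$ before $z$.

The terms with $v\in U$ total at most $\beta$, and $\bar m\le1$. Now consider $v\in C$. If $j\in C$, then $\theta\le\pi_{jv}\le1$. If $j\in U$, then $\pi_{jv}=0$, because the only way into $C$ is through the gate. ■

### 3.3 The Sign of the Cash Flow

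Define the constant $\Lambda=2/(\theta-\rho)$, and define the following function of our variables.

$$f_K=Z\,h_U(K\mathbf e_U)$$

**Lemma 6** *Let $K>4\beta$. If $\Gamma\le K/4$, then $f_K\le0$. If $\Gamma\ge\Lambda K$, then $f_K\ge0$.*

**Proof:** Let $\mathbf u$ be an equilibrium. By Lemma 5, $\operatorname{sp}(\mathbf c)\le\Gamma+\beta$. So each difference $u_i-u_j$ is within $\rho(\Gamma+\beta)$ of $c_i-c_j$. For $i\in U$ and $j\in C$, Lemma 5 then gives

$$(\theta-\rho)\Gamma-2\beta\ \le\ u_i-u_j\ \le\ 2\Gamma+2\beta.$$

If $\Gamma\le K/4$, all these differences are at most $K$, and Lemma 3(c) gives $h_U(K\mathbf e_U)\le h_U(\mathbf u)=0$. If $\Gamma\ge\Lambda K$, they are all at least $K$, and Lemma 3(c) gives the reverse inequality. ■

### 3.4 Full Monomials

Call a monomial *full* if it contains $t_v$ for every $v\in C$.

**Lemma 7** *For all large enough $K$, the function $f_K$ is a nonzero polynomial of degree at most $k$. If it has a full monomial, then $k\ge\lambda+2$. When $U=\{z\}$, each of its full monomials has degree at least $\lambda+1$.*

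**Proof:** By (3) we have $f_K=\sum_\sigma b_\sigma ZF_\sigma$. The sum is over legal strings, and the numbers $b_\sigma$ depend on $K$ but not on the $t_i$.

First suppose $\sigma$ changes state at least once. Deleting its self-transitions leaves a legal string $j_0,\dots,j_d$ with $d\ge1$. The first change of state contributes a factor $t_{j_0}$, which cancels the denominator of $Z\tilde p_{j_0}=r_{j_0}/t_{j_0}$. So

$$ZF_\sigma=\text{constant}\cdot t_{j_1}\cdots t_{j_{d-1}}\prod_i(1-t_i)^{n_i}, \tag{10}$$

where $n_i$ counts the self-transitions at $i$. If we regard all $N$ of the $t_i$ as variables for the moment, this is a polynomial of degree $k-1$.

Suppose (10) has a full monomial. Let $p$ be the number of states of $C$ missing from $j_1,\dots,j_{d-1}$. The monomial has degree at least $d-1+p$. Each missing state must be $j_0$ or $j_d$. Restoring $p$ of those two end entries gives a legal string with $d-1+p$ entries that visits all of $C$. So $d-1+p\ge\lambda+1$. Hence the monomial has degree at least $\lambda+1$, and $k-1\ge\lambda+1$.

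Now suppose $\sigma$ stays at one state $i$. Then $ZF_\sigma=r_i(1-t_i)^k/t_i$. If $t_i$ is one of the numbers we fixed, this is a constant. If $t_i$ is a variable, we claim that $b_\sigma=0$.

No other term has a pole at $t_i=0$. So $t_if_K\to r_ib_\sigma$ as $t_i\to0$, whatever the other variables are. First set the other variables to $\frac12$. For large $K$ the limit of $\Gamma$ in (9) is then less than $K/4$, and Lemma 6 gives $b_\sigma\le0$. Next make the other variables so small that the limit exceeds $\Lambda K$. Now Lemma 6 gives $b_\sigma\ge0$. This proves the claim.

So $f_K$ is a constant plus a linear combination of the polynomials (10). It is nonzero for large $K$ by Lemma 4. ■

A *face point* is a point of $[0,1)^C$ with at least one coordinate zero.

**Lemma 8** *Let $g$ be a polynomial in the $t_v$ with $v\in C$. Suppose $g\le0$ on $(0,1)^C$, and $g\ge0$ at every face point. Then every monomial of $g$ is full.*

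**Proof:** By continuity, $g$ vanishes at every face point. So for each $v$, setting $t_v=0$ gives the zero polynomial. Hence every monomial of $g$ contains $t_v$. ■

### 3.5 The Lower Bound

For each large $K$, arrange $f_K$ in powers of $t_z$. Let $g_K$ be the coefficient of the lowest power that occurs. It is a nonzero polynomial in the $t_v$ with $v\in C$. Multiply it by a positive number so that its largest coefficient has modulus 1.

We know that $\Gamma\to S$ as $t_z\to0$. Dividing $f_K$ by that lowest power and passing to the limit in Lemma 6, we get

$$g_K\le0\ \text{ where }S<K/4,\qquad\qquad g_K\ge0\ \text{ where }S>\Lambda K.$$

As we approach a face point, $S\to\infty$. So $g_K\ge0$ at every face point.

The $g_K$ have bounded degree and normalized coefficients. So along some sequence $K\to\infty$ they converge to a nonzero polynomial $g$, and $g\ge0$ at every face point. Each point of $(0,1)^C$ eventually has $S<K/4$, so $g\le0$ there.

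By Lemma 8, $g$ has a full monomial. So $g_K$, and hence $f_K$, has a full monomial for some large $K$. Lemma 7 gives $k\ge\lambda+2$, which was our goal. Together with Lemma 2, this proves the following.

**Theorem 2** *Let $\mathcal G$ be a strongly connected diagram with a self-transition at every state, and let $\rho<1$. Suppose a rule with window $k$ is admissible and $\rho$-accurate on the chains with diagram $\mathcal G$. Then $k\ge\lambda(C)+2$ for every core $C$. In particular,*

$$k\ \ge\ \ell(\mathcal G)-2N+4.$$

Now apply Theorem 2 to the fan diagram, using (5), and combine Theorem 1 with Lemma 1.

**Corollary 1** *Let $N\ge4$ and $0\le\rho<1$. Let $k$ be the least window of a rule that is admissible and $\rho$-accurate on all strongly connected chains with $N$ states. Then*

$$\Big\lfloor\frac{(N-1)^2}{4}\Big\rfloor+2\ \le\ k\ \le\ \Big\lfloor\frac{(N+1)^2}{4}\Big\rfloor+N.$$

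If every transition is legal, then $\ell(\mathcal G)=N$, and any $N-1$ states form a core with $\lambda=N-2$. So on chains with all transition probabilities positive, the least window is between $N$ and $2N$.

### 3.6 Why Did That Work?

This subsection is informal, and nothing depends on it.

Put a large pile of cash on a very sticky paying state. If the chain comes back quickly after leaving, the pile is too large, and the rule must drain it. If any one core state is a trap, the pile is too small, and the rule must not drain it. Non-divergence forces the rule to get this sign right in a single averaged step. It cannot wait for news of the trap to arrive through the other balances. So that one step has to check all the core states together.

## 4 Extensions

### 4.1 Can a Longer Window Buy Speed?

The ticket rule acts only when it sees a rare string, so it is slow. We now show that on slowly moving chains this cannot be avoided, whatever finite window we use.

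Keep the setting of section 3, and suppose also that $U=\{z\}$ and that the rule is exact. So $\beta=0$ and $\rho=0$, and all the $t_i$ are variables. Choose $\theta=19/20$. The formulae for $S$ and $\Gamma$ make sense on all of $(0,\infty)^N$, and both are homogeneous of degree $-1$.

**Lemma 9** *As $K\to\infty$, every coefficient of the polynomial $\hat f_K(\mathbf s)=f_K(\mathbf s/K)$ is $O(K^{-\lambda})$.*

**Proof:** Let $b_0=\varepsilon\max_\sigma\|H(0,\mathbf m,\sigma)\|$. On every chain we have $\|\mathbf h(0)\|\le b_0$, so non-divergence gives $\|\mathbf h(K\mathbf e_z)\|\le b_0+2K$. Thus $f_K=O(K)$ on the box $[\frac13,\frac23]^N$. Since its degree is bounded, its coefficients are $O(K)$. By Lemma 7, its full monomials have degree at least $\lambda+1$. So in $\hat f_K$ the full monomials have coefficients $O(K^{-\lambda})$.

Suppose the lemma is false. Divide $\hat f_K$ by the largest modulus of its coefficients. Along some sequence $K\to\infty$, the results converge to a nonzero polynomial $f$ with no full monomial. By Lemma 6 and homogeneity, on $(0,\infty)^N$ we have

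$$f\le0\ \text{ where }\Gamma\le\tfrac14,\qquad\qquad f\ge0\ \text{ where }\Gamma\ge\Lambda.$$

Let $g$ be the coefficient of the lowest power of $s_z$ in $f$. As before, $g\le0$ where $S<\frac14$, and $g\ge0$ at every non-negative point with a zero coordinate.

Let $d$ be the degree of $g$. The part of $g$ of degree $d$ is $g^*(\mathbf s)=\lim_{y\to\infty}y^{-d}g(y\mathbf s)$. If all the coordinates are positive, then $S(y\mathbf s)\to0$, so $g^*(\mathbf s)\le0$. At face points, $g^*\ge0$. By Lemma 8, $g^*$ has a full monomial. So $f$ has one too, which is a contradiction. ■

Now give all the $t_i$ the same small value $t$. The chain is

$$P_t=(1-t)I+tR.$$

We have $Z=1/t$, and $\Gamma$ is a positive constant times $1/t$. Put $K=\Gamma/20$, so that $Kt$ is a constant. By Lemma 9 there is a constant $b_1>0$ such that, for small $t$,

$$h_z(K\mathbf e_z)=t\,\hat f_K(Kt\,\mathbf e)\le b_1K^{-\lambda-1}. \tag{11}$$

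Start the deterministic version at $\mathbf v^{(0)}=0$. By non-divergence, no step is longer than the first, so no step is longer than $b_0$.

The rule is exact, so by Lemma 3(a) the vector $\mathbf c-(\min_ic_i)\mathbf e$ is an equilibrium. It is non-negative, so by Lemma 3(a) again, $\mathbf v^{(n)}$ never exceeds it. Lemma 5 then gives

$$v^{(n)}_j\le(1-\theta)\Gamma=K\qquad(j\in C).$$

So whenever $v^{(n)}_z\ge2K$, a largest entry of $\mathbf v^{(n)}-K\mathbf e_z$ is at $z$. By Lemma 3(b) and (11), the balance at $z$ then grows by at most $b_1K^{-\lambda-1}$ in the next step. By induction,

$$v^{(n)}_z\le2K+b_0+nb_1K^{-\lambda-1}.$$

Suppose $K\ge b_0$ and $n\le K^{\lambda+2}/b_1$. Then $v^{(n)}_z\le4K$. The total cash is zero, so some $j\in C$ has $v^{(n)}_j\ge-4K$. For this $j$ we have $v^{(n)}_z-v^{(n)}_j\le8K$, whereas $c_z-c_j\ge19K$. So $\operatorname{sp}(\mathbf v^{(n)}-\mathbf c)\ge11K$. Since $\operatorname{sp}(\mathbf c)\le20K$, the relative error is still more than one half.

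Define the *learning time* to be the first $n$ at which $\operatorname{sp}(\mathbf v^{(n)}-\mathbf c)\le\frac12\operatorname{sp}(\mathbf c)$. We have just shown that it exceeds $K^{\lambda+2}/b_1$.

For comparison, run the ticket rule with $\ell=\ell(\mathcal G)$ on $P_t$. As $t\to0$, the number $W$ is of order $t^\ell$, and $\tau$ is of order $t^{N-1}$. The matrix $A$ is $t$ times a fixed matrix. By (8) and (1), each step shrinks the Euclidean distance to equilibrium by a proportion of order $t^{\ell+N}$. So the learning time is $O(t^{-\ell-N})$. For the bucket brigade with excess payoffs, the factor $W\tau$ is absent and the learning time is $O(t^{-1})$. To sum up:

**Theorem 3** *Let $\mathcal G$ be a strongly connected diagram with a self-transition at every state, and with a core $C$ that omits just one state $z$. There is a matrix $R$ for which the following hold on the chains $P_t=(1-t)I+tR$ with payoffs $\mathbf e_z$.*

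*(a) Fix any rule, with any finite window, that is admissible and exact on the chains with diagram $\mathcal G$. There is a constant $b>0$ such that for all small $t$ its learning time is at least $b\,t^{-\lambda(C)-2}$.*

*(b) With a fixed small step size, the ticket rule has learning time $O(t^{-\ell(\mathcal G)-N})$.*

On the fan diagram, (5) and Lemma 1 show that both $\lambda(C)+2$ and $\ell(\mathcal G)+N$ are $N^2/4+O(N)$.

### 4.2 Can We Drop Non-Divergence?

We cannot drop it from Theorem 2. Consider the rule with window 2 that on the string $(i,j,q)$ uses

$$H=(m_j+x_q-x_j)(\mathbf e_j-\mathbf e_i).$$

It conserves cash. Averaging gives

$$\mathbf h(\mathbf x)^\top=\varepsilon A\big(\mathbf m^\top-(I-P)\mathbf x^\top\big)=-\varepsilon D(I-P)^2(\mathbf x-\mathbf c)^\top.$$

On a reversible chain, $D(I-P)^2=(I-P)^\top D(I-P)$. This matrix is positive semidefinite, and its kernel consists of the constant vectors. So the rule is exact on reversible chains, and for small $\varepsilon$ its deterministic version converges.

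Now take a diagram that is a tree, with transitions in both directions and with self-transitions. All its chains are reversible, so this rule with window 2 is exact on them. But deleting a leaf gives a core with $\lambda\ge N-2$, so an exact admissible rule needs a window of at least $N$.

This paper does not determine the least window on all chains when cash conservation alone is required.

## 5 What Has Been Shown?

The raw payoff error found in [11] can be removed while keeping cash conservation and non-divergence, with no stored estimate of the average payoff. The rule must remember about as many transitions as it takes to tour the diagram, which in the worst case is $N^2/4+O(N)$. The same length is needed to guarantee any relative error below 1. And however long the window, an exact rule of this kind is extremely slow on some slowly moving chains.

A rule that is to be exact and fast on all chains must therefore give up cash conservation, give up non-divergence, or keep some memory other than the cash and a fixed window. The running estimate of $\bar m$ considered in [11] takes the third course.
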